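# A Short Proof of the Multiplier Rule for Helbig's Approximate Solutions in Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the Fritz John type rule of Gutiérrez, Jiménez and Novo for Helbig's approximate solutions of convex Pareto problems in normed spaces. For continuous convex functions, and under their interiority hypothesis, we obtain the multipliers, the approximate subgradients and the errors from one application of the separation theorem. No scalarized problem and no ε-subdifferential calculus are used. The sufficient condition follows by adding inequalities, and it holds under a weaker hypothesis than the original one. Continuity is automatic in finite dimensions and is left unstated in the original theorem. We show that it can be dropped for one of the functions, but in general not for two.

**Mathematics Subject Classifications.** 90C29, 90C25, 90C46

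**Key words:** Approximate solutions, Fritz John conditions, ε-Pareto optimality, Separation of convex sets, ε-Subdifferential

## 1. Introduction

A multiplier rule for an approximate solution of a convex program provides weights for the functions, an approximate subgradient of each weighted function, and a bound on the total error. For scalar programs such rules go back to Strodiot et al. (1983), and they rest on the ε-subdifferential calculus surveyed by Hiriart-Urruty (1982).

In multiobjective programming the rule depends on the notion of approximate efficiency. For the notion of Helbig (1992), it is Theorem 3.2 of Gutiérrez et al. (2005a). Their proof passes to a scalar minimax program and applies the ε-subdifferential sum rule and the maximum rule. It then uses the sum rule twice more, to split the weighted objective $\langle h,f\rangle$ and to regroup the pieces. The same authors approached approximate Pareto solutions through a chain rule in Gutiérrez et al. (2005b).

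Another usual route to rules of this kind has two stages. The weights come from the theorem of the alternative of Fan et al. (1957), and the subgradients come afterwards from the sum rule or from a scalar multiplier rule. See, for example, Section 4.2 of Tuyen (2020), which treats a different solution concept. Each stage contains a separation argument of its own.

In this work we prove the theorem of Gutiérrez et al. (2005a) by separating two explicit sets, once. The coefficients of the separating functional give both the weights and the subgradients.

The tools are classical. Separating a product of sets from a diagonal is a standard way to prove the theorem of Dubovitskii and Milyutin (1965). Separation of epigraphs underlies the Moreau–Rockafellar sum rule and the geometric calculus of Mordukhovich and Nam (2015). The point specific to our proof is that Helbig's tolerance is represented by a simplex attached to the diagonal. As a result $\langle h,f\rangle$ never has to be subdifferentiated, and its multiplier is simply the least of $p$ ratios.

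Section 2 fixes the notation and states the facts that we use. Section 3 proves the rule for continuous convex functions. Section 4 deals with discontinuous functions, which can occur only in infinite dimensions. There we show that the original statement needs some continuity hypothesis, and that the rule survives when at most one function is discontinuous. Section 5 contains the conclusions.

## 2. Notation and Preliminaries

Throughout, $X$ is a real normed space with topological dual $X^*$. Inequalities between vectors, strict or not, are understood in every coordinate. We study the problem

$$\mathrm{Min}\{f(x)\mid x\in S\cap Q\cap M\},\tag{1}$$

where

$$S=\{x\in X\mid g(x)\le 0\},\qquad Q=\{x\in X\mid Ax=b\}.$$

The components of $f:X\to\mathbb R^p$ and $g:X\to\mathbb R^m$ are convex, $A:X\to\mathbb R^r$ is linear and continuous with transpose $A^t$, $b\in\mathbb R^r$, and $M\subset X$ is closed and convex. We fix $\varepsilon\ge0$ and $h\in\mathrm{int}(\mathbb R^p_+)$.

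DEFINITION 2.1 (Helbig, 1992). We write $x_0\in\mathrm{Min}_{\varepsilon,h}(f,K)$, and call $x_0$ an $(\varepsilon,h)$-Pareto solution on $K$, when $x_0\in K$ and every $x\in K$ with $f(x)\le f(x_0)$ satisfies $\langle h,f(x_0)\rangle\le\langle h,f(x)\rangle+\varepsilon$.

DEFINITION 2.2. For a convex function $\psi:X\to\mathbb R$, a point $x_0\in M$ and $\delta\ge0$, the $\delta$-subdifferential and the $\delta$-normal set are

$$\partial_\delta\psi(x_0)=\{x^*\in X^*\mid \langle x^*,x-x_0\rangle\le\psi(x)-\psi(x_0)+\delta,\ \forall x\in X\},$$

$$N_\delta(M,x_0)=\{x^*\in X^*\mid \langle x^*,x-x_0\rangle\le\delta,\ \forall x\in M\}.$$

The only substantial result that we need is the basic separation theorem.

THEOREM 2.3 (Rudin, 1991, Theorem 3.4(a)). *Let $U$ and $V$ be disjoint nonempty convex subsets of a real normed space, with $U$ open. Then some continuous linear functional $L$ satisfies $L(u)<L(v)$ for all $u\in U$ and $v\in V$.*

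We also use two elementary facts. If $\mathrm{int}(M)\neq\emptyset$, then $\mathrm{int}(M)$ is convex and dense in $M$. A linear functional belongs to $\mathrm{Im}(A^t)$ if and only if it vanishes on $\mathrm{Ker}\,A$ (Rudin, 1991, Lemma 3.9).

## 3. Multiplier Rules for Approximate Pareto Solutions

The following is Theorem 3.2 of Gutiérrez et al. (2005a), with continuity made explicit and with a slightly stronger part (ii).

THEOREM 3.1. *In problem (1), let the convex functions $f_i$ and $g_j$ be continuous, let $Q\cap\mathrm{int}(M)\ne\emptyset$, and let $x_0\in S\cap Q\cap M$.*

(i) *If $x_0\in\mathrm{Min}_{\varepsilon,h}(f,S\cap Q\cap M)$, then there are $(\eta,\nu,\alpha)$ and $(\lambda,\mu,\gamma)$ in $\mathbb R^p\times\mathbb R^m\times\mathbb R$ with*

$$(\eta,\nu,\alpha,\lambda,\mu,\gamma)\ge0,\tag{2}$$

$$\sum_{i=1}^p\lambda_i+\sum_{j=1}^m\mu_j+\gamma=1,\tag{3}$$

$$0\in\sum_{i=1}^p\partial_{\eta_i}[(\lambda_i+\gamma h_i)f_i](x_0)+\sum_{j=1}^m\partial_{\nu_j}(\mu_jg_j)(x_0)+\mathrm{Im}(A^t)+N_\alpha(M,x_0),\tag{4}$$

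$$\sum_{i=1}^p\eta_i+\sum_{j=1}^m\nu_j+\alpha\le\gamma\varepsilon+\langle\mu,g(x_0)\rangle.\tag{5}$$

(ii) *If (2)–(5) hold with $\gamma>0$, then $x_0\in\mathrm{Min}_{\varepsilon,h}(f,S\cap Q\cap M)$. In particular, this is so if (2)–(5) hold and (5) is strict.*

*Proof.* (i) Put $n=p+m$ and $\varphi=(f-f(x_0),\,g):X\to\mathbb R^n$. Consider the simplex

$$D=\{(s,0)\in\mathbb R^p\times\mathbb R^m\mid s\ge0,\ \langle h,s\rangle=\varepsilon\}$$

and the following nonempty convex subsets of $X^{n+1}\times\mathbb R^n$:

$$U=\{(y,u_1,\dots,u_n,t)\mid y\in\mathrm{int}(M),\ \varphi_k(u_k)<t_k\ \text{ for } k=1,\dots,n\},$$

$$V=\{(x,x,\dots,x,-d)\mid x\in Q,\ d\in D\}.$$

The set $U$ is open. A point of $U\cap V$ would give a feasible $x$ with $f(x)<f(x_0)-s$, where $s\ge0$ and $\langle h,s\rangle=\varepsilon$, and Definition 2.1 forbids this. So Theorem 2.3 provides $w^*,x_1^*,\dots,x_n^*\in X^*$ and $\theta\in\mathbb R^n$ such that

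$$\langle w^*,y-x\rangle+\sum_{k=1}^n\langle x_k^*,u_k-x\rangle<\langle\theta,t+d\rangle\tag{6}$$

for all $(y,u_1,\dots,u_n,t)\in U$, $x\in Q$ and $d\in D$. We read the conclusions off (6).

*The multipliers.* Take $y=u_1=\dots=u_n=x\in Q\cap\mathrm{int}(M)$. Then $\langle\theta,t+d\rangle>0$ for all $t>\varphi(x)$, so $\theta\ge0$ and $\theta\neq0$. Define

$$\gamma=\min_{1\le i\le p}\frac{\theta_i}{h_i},\qquad\lambda_i=\theta_i-\gamma h_i,\qquad\mu_j=\theta_{p+j}.$$

These numbers are nonnegative and not all zero. After multiplying (6) by a positive constant, they satisfy (3). If the minimum is attained at $i=l$ and $e_l$ is the $l$-th unit vector, then $\bar d=(\varepsilon/h_l)e_l$ lies in $D$ and $\langle\theta,\bar d\rangle=\gamma\varepsilon$.

*The equality constraint.* Letting only $x$ vary in (6), we see that $w^*+\sum_kx_k^*$ is bounded below on $Q=x_0+\mathrm{Ker}\,A$. Hence it vanishes on $\mathrm{Ker}\,A$, that is,

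$$0\in\sum_{k=1}^nx_k^*+\mathrm{Im}(A^t)+w^*.\tag{7}$$

*The errors.* In (6) take $x=x_0$ and $d=\bar d$, and let each $t_k$ decrease to $\varphi_k(u_k)$. Since $\langle\theta,\varphi(x_0)\rangle=\langle\mu,g(x_0)\rangle$, we get

$$\langle w^*,y-x_0\rangle+\sum_{k=1}^n\Big[\langle x_k^*,u_k-x_0\rangle-\theta_k\big(\varphi_k(u_k)-\varphi_k(x_0)\big)\Big]\le\gamma\varepsilon+\langle\mu,g(x_0)\rangle$$

for all $u_1,\dots,u_n\in X$ and all $y\in\mathrm{int}(M)$, hence for all $y\in M$. The $n+1$ terms on the left depend on separate variables, and each vanishes at $x_0$. Their suprema, which we call $\alpha,\eta_1,\dots,\eta_p,\nu_1,\dots,\nu_m$ in this order, are therefore finite and nonnegative and satisfy (5). By Definition 2.2,

$$w^*\in N_\alpha(M,x_0),\qquad x_i^*\in\partial_{\eta_i}[(\lambda_i+\gamma h_i)f_i](x_0),\qquad x_{p+j}^*\in\partial_{\nu_j}(\mu_jg_j)(x_0),$$

so (7) gives (4).

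(ii) Let $x\in Q\cap M$, and evaluate at $x-x_0$ the functionals that add up to zero in (4). The one in $\mathrm{Im}(A^t)$ gives $0$, and the others are bounded above by Definition 2.2. Adding these bounds and using (5), we obtain

$$0\le\langle\lambda+\gamma h,f(x)-f(x_0)\rangle+\langle\mu,g(x)\rangle+\gamma\varepsilon.\tag{8}$$

If also $g(x)\le0$ and $f(x)\le f(x_0)$, then (8) yields $0\le\gamma\big(\langle h,f(x)-f(x_0)\rangle+\varepsilon\big)$, and we divide by $\gamma$. Finally, a strict inequality in (5) forces $\gamma>0$, because the left side of (5) is nonnegative and $\langle\mu,g(x_0)\rangle\le0$. □

REMARK 3.2. The multipliers constructed in (i) have the additional property $\min_i\lambda_i=0$. The proof of (ii) uses neither continuity nor the hypothesis $Q\cap\mathrm{int}(M)\neq\emptyset$.

Inequality (8) also gives the Kuhn–Tucker form of the rule, which is Proposition 3.5 of Gutiérrez et al. (2005a).

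PROPOSITION 3.3. *Suppose that $g(z)<0$ for some $z\in Q\cap M$. If $x_0\in S\cap Q\cap M$ satisfies (2)–(5), then $(\lambda,\gamma)\ne0$.*

*Proof.* Otherwise $\mu\neq0$ by (3), and (8) at $x=z$ reads $0\le\langle\mu,g(z)\rangle$, which is false. □

The next example shows that the hypothesis $\gamma>0$ covers more points than strictness of (5).

EXAMPLE 3.4. Take $X=M=\mathbb R$, $A=0$, $b=0$, $p=m=1$, $f(x)=x$, $g(x)=-x$, $h=1$ and $x_0=\varepsilon>0$. Conditions (2)–(5) hold with $\mu=\gamma=1/2$ and all the other constants zero, so part (ii) applies. However, (4) always forces $\mu=\lambda+\gamma$. The right side of (5) is then $-\lambda\varepsilon\le0$, so (5) is never strict.

## 4. Discontinuous Convex Functions

Gutiérrez et al. (2005a) do not list continuity among the hypotheses of their theorem, although the sum rule that they use has a continuity assumption. When $\dim X<\infty$ nothing is missing, since every real-valued convex function is then continuous. In infinite dimensions we have the following result.

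PROPOSITION 4.1. *Keep the hypotheses of Theorem 3.1 except the continuity of the $f_i$ and $g_j$. Then part (ii) holds. Part (i) holds if the approximate subgradients in (4) are allowed to be arbitrary linear functionals, and it holds as stated if at most one of $f_1,\dots,f_p,g_1,\dots,g_m$ is discontinuous.*

*Proof.* For part (ii) see Remark 3.2. For part (i), take $\varphi$ as above and put

$$B=\{u\in X\mid \|u\|\le1,\ \varphi_k(x_0\pm u)\le\varphi_k(x_0)+1\ \text{ for all }k\}.$$

This set is convex and symmetric. It is absorbing because each $\varphi_k$ is continuous on every line. Its Minkowski functional is thus a norm $\|\cdot\|'\ge\|\cdot\|$.

A real-valued convex function that is bounded above on a ball is continuous on the whole space (Ekeland and Temam, 1976, Chapter I, Proposition 2.5). So every $\varphi_k$ is continuous for $\|\cdot\|'$. The other hypotheses persist under a finer norm, and Theorem 3.1(i) in $(X,\|\cdot\|')$ gives (2)–(5) with linear functionals $x_k^*$ and $w^*$.

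Return now to the original norm, and recall that a linear functional bounded above on a ball is continuous. This applies to $w^*$, which is bounded above on $M$. It applies to $x_k^*$ whenever $\varphi_k$ is continuous, since $x_k^*-\theta_k\varphi_k$ is bounded above. The elements of $\mathrm{Im}(A^t)$ are continuous as well. If a single $x_k^*$ remains, it is continuous by (7). □

With two discontinuous functions, part (i) can fail as stated.

EXAMPLE 4.2. Let $X$ be infinite dimensional and let $\ell$ be a discontinuous linear functional on $X$. Take $f=(\ell,-\ell)$, $m=1$, $g\equiv-1$, $A=0$, $b=0$ and $M=X$. Since $f(x)\le f(0)$ implies $f(x)=f(0)$, the point $x_0=0$ is an $(\varepsilon,h)$-Pareto solution for all $\varepsilon$ and $h$.

For $c\ne0$ the set $\partial_\delta(c\ell)(0)$ is empty. Indeed, if $x^*$ belonged to it, then $x^*-c\ell$ would be bounded above on $X$, hence zero, and $\ell$ would be continuous. So (2)–(4) force $\lambda=0$, $\gamma=0$ and $\mu=1$. The right side of (5) is then $-1$, while its left side is nonnegative.

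## 5. Conclusions

For continuous convex functions with $Q\cap\mathrm{int}(M)\neq\emptyset$, the necessary conditions for Helbig's approximate solutions are contained in one separating inequality, (6). The sufficient conditions and the Kuhn–Tucker form both come from inequality (8). One discontinuous function can be admitted, and any number can be admitted if the subgradients are not required to be continuous. We have not revisited the saddle-point theorems that Gutiérrez et al. (2005a) derive from the multiplier rule.

## References

Dubovitskii, A.Ya. and Milyutin, A.A. (1965), Extremum problems in the presence of restrictions, *USSR Computational Mathematics and Mathematical Physics* 5(3), 1–80.

Ekeland, I. and Temam, R. (1976), *Convex Analysis and Variational Problems*, North-Holland, Amsterdam.

Fan, K., Glicksberg, I. and Hoffman, A.J. (1957), Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society* 8, 617–622.

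Gutiérrez, C., Jiménez, B. and Novo, V. (2005a), Multiplier rules and saddle-point theorems for Helbig's approximate solutions in convex Pareto problems, *Journal of Global Optimization* 32, 367–383.

Gutiérrez, C., Jiménez, B. and Novo, V. (2005b), A chain rule for ε-subdifferentials with applications to approximate solutions in convex Pareto problems, *Journal of Mathematical Analysis and Applications* 310, 309–327.

Helbig, S. (1992), On a new concept for ε-efficiency, In: *Optimization Days 1992*, Montreal, Canada.

Hiriart-Urruty, J.-B. (1982), ε-Subdifferential calculus, In: Aubin, J.-P. and Vinter, R.B. (eds.), *Convex Analysis and Optimization*, pp. 43–92, Pitman.

Mordukhovich, B.S. and Nam, N.M. (2015), Geometric approach to convex subdifferential calculus, arXiv:1504.06004.

Rudin, W. (1991), *Functional Analysis*, 2nd edition, McGraw-Hill, New York.

Strodiot, J.J., Nguyen, V.H. and Heukemes, N. (1983), ε-Optimal solutions in nondifferentiable convex programming and some related questions, *Mathematical Programming* 25, 307–328.

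Tuyen, N.V. (2020), Approximate solutions of interval-valued optimization problems, arXiv:2012.02683.
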